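\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmstar}{Theorem}
\theoremstyle{definition}
\newtheorem*{defnstar}{Definition}
\newtheorem*{com}{Comments}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vn}{\mathbin{\overline{\otimes}}}

\begin{document}

\title[Infinite invariant measures and infinite characters]{Infinite invariant measures and infinite characters of the infinite-dimensional unitary group}
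\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Invariant measures and traces of infinite mass are investigated for the infinite-dimensional classical groups. Firstly, we prove a structure theorem for continuous actions of the full orthogonal, unitary or symplectic group of $\ell^2$ on von Neumann algebras with separable predual. The unit is a sum of invariant projections, and on each corner the action is the tensor product of a state-preserving action with conjugation by an irreducible tensor representation. Secondly, we deduce that every continuous nonsingular action of these groups preserves an equivalent probability measure. We also deduce that a $\sigma$-finite ergodic unitarily invariant measure on infinite Hermitian matrices is finite as soon as one cylinder has finite non-zero mass. Finally, we classify the factor representations of $U(\infty)$ having a normal state invariant under conjugation by the stabilizer of finitely many basis vectors, and we determine which of them are traceable. This gives all finite and semifinite indecomposable characters of $U(\infty)$.
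\end{abstract}

\maketitle

\section{Introduction: main objects and results}

\subsection{Main objects}
Three kinds of objects appear in this paper: unitarily invariant measures on infinite Hermitian matrices, characters of $U(\infty)$, and actions of $U(\infty)$ on von Neumann algebras. In the case of finite mass, the first two have well-known parallel theories, see \cite{BO,Ol3}.

Our starting point is Qiu's description \cite{Qiu} of the ergodic decomposition of infinite Hua--Pickrell measures. It rests on a theorem of Bufetov \cite{Bu}, by which the ergodic components of these infinite measures are finite. One would like to know why this is so, and which infinite ergodic objects do exist. We answer both questions by one theorem on actions. Under a continuity assumption, infinite mass has a single source, the usual trace on the space of a tensor representation. A commutative algebra leaves no room for this trace, while for characters it produces an explicit list.

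All Hilbert spaces and preduals are separable. All representations are unitary and continuous on each compact group of the chain. Quasi-equivalence is denoted by $\approx$.

\subsubsection{Tame representations}
Let $K=\bigcup_n K(n)$ be one of the groups $SO(\infty)$, $U(\infty)$, $Sp(\infty)$. It acts on the real, complex or quaternionic space $\ell^2$ with basis $e_1,e_2,\dots$. Let $K_n\subset K$ be the subgroup fixing $e_1,\dots,e_n$. The group $K$ is dense in the group $\overline K$ of all linear isometric bijections of $\ell^2$, equipped with the strong topology. Let $W$ be the complexification of the real Hilbert space underlying $\ell^2$.

A representation of $K$ is \emph{tame} if the vectors fixed by some $K_n$ are dense.

\begin{thmstar}[Kirillov \cite{Ki}, Olshanski \cite{Ol1,Ol2}]
A representation of $K$ is tame if and only if it extends continuously to $\overline K$. A tame representation is a direct sum of irreducible ones, each of which embeds in $W^{\otimes d}$ for some $d\ge 0$. For $K=U(\infty)$ the irreducible tame representations are the pairwise inequivalent representations
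\[
\tau_{\mu\nu}=S_\mu(\ell^2)\otimes S_\nu(\overline{\ell^2}),
\]
where $\mu,\nu$ are Young diagrams and $S_\mu$ is the Schur functor.
\end{thmstar}

\subsubsection{Tame actions}
An action $\theta$ of $K$ on a von Neumann algebra $M$ has a canonical unitary implementation $U$ on the standard Hilbert space $L^2(M)$, see \cite{Ha}. For a nonsingular action on a measure space $(Y,m)$, with $M=L^\infty(Y,m)$, this is the Koopman representation on $L^2(Y,m)$.

\begin{defnstar}
The action $\theta$ is \emph{tame} if $U$ is a tame representation.
\end{defnstar}

Equivalently, $\theta$ extends to an action of $\overline K$ which is pointwise norm continuous on the predual of $M$.

\subsubsection{Infinite Hermitian matrices}
We write $H$ for the space of all infinite complex Hermitian matrices, on which $U(\infty)$ acts by conjugation. A \emph{cylinder} is a subset of $H$ defined by a Borel condition on a finite upper left corner. An invariant measure is \emph{ergodic} if each set that is invariant up to null sets is null or conull. The set $\mathfrak M_{\mathrm{erg}}(H)$ of ergodic probability measures was determined by Pickrell and by Olshanski and Vershik, and each finite invariant measure is a mixture of its elements, see \cite{BO}.

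\subsubsection{Finite characters of $U(\infty)$}
Let $\Omega$ be the set of collections $\omega=(\alpha^\pm,\beta^\pm,\gamma^\pm)$, where $\alpha^\pm,\beta^\pm$ are summable non-increasing sequences of non-negative numbers, $\beta_1^++\beta_1^-\le1$, and $\gamma^\pm\ge0$. Put
\begin{equation}\label{voic}
\chi^+_\omega(g)=e^{\gamma^+\Tr(g-1)}\prod_{i\ge1}\frac{\det(1+\beta_i^+(g-1))}{\det(1-\alpha_i^+(g-1))}.
\end{equation}
Define $\chi_\omega^-(g)$ in the same way from $\alpha^-,\beta^-,\gamma^-$ and $g^{-1}$, and set $\chi_\omega=\chi_\omega^+\chi_\omega^-$.

\begin{thmstar}[Edrei, Voiculescu; see {\cite[\S1]{Ol3}}]
The functions $\chi_\omega$, $\omega\in\Omega$, are distinct, and they are exactly the normalized characters of the finite factor representations of $U(\infty)$.
\end{thmstar}

We denote by $\pi_\omega$ the corresponding representation and by $(M_\omega,\tr)$ the finite factor that it generates. We call $\omega$ \emph{plus-finite} if $\gamma^+=0$ and only finitely many $\alpha_i^+,\beta_i^+$ are non-zero. \emph{Minus-finite} is defined likewise.

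\subsubsection{Infinite characters and stable representations}
Irreducible representations $V_\lambda$ of $U(n)$ are indexed by signatures $\lambda=(\lambda_1\ge\dots\ge\lambda_n)\in\Z^n$. Let $s_\lambda$ be the character of $V_\lambda$, and let $p_\lambda$ be a minimal projection in the block $\operatorname{End}V_\lambda$ of the group algebra of $U(n)$.

A factor representation $\pi$ of $U(\infty)$ is \emph{traceable} if it generates a semifinite factor whose trace satisfies
\begin{equation}\label{traceable}
0<\Tr\pi(p_\lambda)<\infty\quad\text{for some $n$ and some signature $\lambda$ of length $n$.}
\end{equation}
This is the usual notion for the $C^*$-algebra that Str\u atil\u a and Voiculescu \cite{SV} attach to $U(\infty)$, see the Comments in \S\ref{conclusion}. The function $\varphi(\lambda)=\Tr\pi(p_\lambda)\in[0,\infty]$, defined up to a constant factor, is the \emph{character} of $\pi$. In combinatorial language these functions are the indecomposable finite or semifinite harmonic functions on the Gelfand--Tsetlin graph, cf.\ \cite{SV,Saf}. They are the counterparts of the ergodic measures on $H$ that have a cylinder of finite non-zero mass.

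\begin{defnstar}
A factor representation $\pi$ of $K$ is \emph{stable} if, for some $n$, the factor $\pi(K)''$ has a normal state invariant under $\Ad\pi(K_n)$.
\end{defnstar}

The term is borrowed from Vershik and Nessonov \cite{VN}. Nothing is assumed about the type of the factor. A traceable representation is stable, since the functional $\Tr(\pi(p_\lambda)\,\cdot\,)$ is invariant under $\Ad\pi(K_n)$.

\subsection{Formulation of the main results}

\subsubsection{General actions}

\begin{thm}\label{structure}
Let $K$ be $SO(\infty)$, $U(\infty)$ or $Sp(\infty)$, and let $\theta$ be a tame action of $K$ on a von Neumann algebra $M$. Then the unit of $M$ is the sum of at most countably many orthogonal invariant projections $f$, for each of which
\begin{equation}\label{corner}
(fMf,\ \theta)\ \simeq\ \big(M_0\vn B(\cH_\tau),\ \theta^0\otimes\Ad\tau\big).
\end{equation}
Here $\tau$ is an irreducible tame representation on a space $\cH_\tau$, and the action $\theta^0$ preserves a faithful normal state of $M_0$. The objects $M_0,\theta^0,\tau$ depend on $f$.
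\end{thm}

The proof uses Olshanski's extension of tame representations to contractions, and an argument of Perron--Frobenius type in the manner of Gross \cite{Gr}. The new point is that the tensors of lowest degree in $L^2(M)$ form the $L^2$-space of a subalgebra. On this subalgebra the action is norm continuous, and so it is inner.

\subsubsection{Infinite invariant measures}

\begin{thm}\label{measures}
\begin{itemize}
\item[(1)] A tame nonsingular action of $K$ on a standard $\sigma$-finite measure space preserves an equivalent probability measure.
\item[(2)] Let $m$ be an invariant measure on $H$ carried by countably many cylinders of finite mass. Then $m=\int\eta\,\mathbb M(d\eta)$ for a $\sigma$-finite measure $\mathbb M$ on $\mathfrak M_{\mathrm{erg}}(H)$.
\item[(3)] A $\sigma$-finite ergodic invariant measure on $H$ is finite if some cylinder has finite non-zero mass.
\end{itemize}
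\end{thm}

Bufetov \cite{Bu} obtains (2) and (3) when, for some $n$, \emph{all} cylinders with bounded $n\times n$ corner have finite mass. His theorem covers the Hua--Pickrell measures. The proof of (1) uses no classification of ergodic measures, so it applies equally to tuples of matrices and to tensors. For permutation groups, invariant $\sigma$-finite measures for nonsingular actions were found by Nessonov \cite{Ne} and Tsankov \cite{Ts}, also through the Koopman representation.

\subsubsection{Stable representations and infinite characters}

\begin{thm}\label{factorization}
Every stable factor representation of $SO(\infty)$, $U(\infty)$ or $Sp(\infty)$ is quasi-equivalent to the tensor product of a finite factor representation and an irreducible tame representation. It is never of type $\mathrm{III}$.
\end{thm}

For the unitary group we determine all coincidences among these products.

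\begin{thm}\label{stable}
The map $(\omega,\mu,\nu)\mapsto\pi_\omega\otimes\tau_{\mu\nu}$ is a bijection from the set of triples such that
\begin{equation}\label{reduced}
\mu=\varnothing\ \text{ if }\ \gamma^+>0,\qquad \nu=\varnothing\ \text{ if }\ \gamma^->0,
\end{equation}
onto the set of quasi-equivalence classes of stable factor representations of $U(\infty)$. For such a triple the generated factor is $M_\omega\vn B(\cH_{\tau_{\mu\nu}})$.
\end{thm}

The analogous classification for the infinite symmetric group is due to Vershik and Nessonov \cite{VN}.

For a signature $\lambda$ of length $n$, let $c^\omega_{\mu\nu}(\lambda)\ge0$ be the coefficient of $s_\lambda$ in the class function $\chi_\omega\, s_\mu\,\overline{s_\nu}$ on $U(n)$. Here $s_\mu=0$ if $\mu$ has more than $n$ rows.

\begin{thm}\label{characters}
Up to quasi-equivalence, the traceable factor representations of $U(\infty)$ are exactly the pairwise disjoint representations $\pi_\omega\otimes\tau_{\mu\nu}$ such that
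\begin{equation}\label{finite-side}
\mu=\varnothing\ \text{ or $\omega$ is plus-finite},\qquad
\nu=\varnothing\ \text{ or $\omega$ is minus-finite}.
\end{equation}
With the convention $\infty\cdot0=0$, the character of such a representation is
\begin{equation}\label{char-formula}
\varphi(\lambda)=c^\omega_{\mu\nu}(\lambda)+\infty\cdot\sum_{\substack{\mu'\subset\mu,\ \nu'\subset\nu\\ (\mu',\nu')\ne(\mu,\nu)}}c^\omega_{\mu'\nu'}(\lambda).
\end{equation}
\end{thm}

The character is finite only for $\mu=\nu=\varnothing$. In the other cases the type is $\mathrm I_\infty$ if $\chi_\omega$ is a power of the determinant, and $\mathrm{II}_\infty$ otherwise.

The representations in these lists are not new, see \cite{SV,Bo1,Ol2}; the issue is that there are no others. Semifinite characters of the infinite symmetric group were classified by Vershik and Kerov \cite{VK} and by Wassermann \cite{Wa}, see also Safonkin \cite{Saf}. The closest earlier work on Theorem \ref{characters} is that of Boyer, who studied infinite characters of $U(\infty)$ through traces on AF-algebras \cite{Bo1}, and characters of $Sp(\infty)$ through Riesz rings \cite{Bo2}. We have not made a case-by-case comparison with these two papers, and we claim no priority for the parts of Theorem \ref{characters} that they contain. Our method is different. It does not start from a trace, which is why it also yields Theorems \ref{factorization} and \ref{stable}.

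\section{Tame actions}

\subsection{Extension to contractions}\label{contractions}
We recall Olshanski's construction. Let $U$ be a tame representation, realized inside a direct sum of tensor powers of $W$. The map $c\mapsto c^{\otimes d}$ is weakly continuous on the set of contractions of $\ell^2$. The group $K$ is weakly dense in this set, because every contractive $n\times n$ matrix is a corner of an element of $K$. Hence $U$ extends to a weakly continuous map $c\mapsto U(c)$, and each $U(c)$ is a weak limit of operators $U_g$, $g\in K$. In particular
\begin{equation}\label{degree}
U(r\cdot1)=\sum_{d\ge0}r^dQ_d,\qquad 0<r<1,
\end{equation}
where $Q_d$ projects onto the sum of the irreducible components that embed in $W^{\otimes d}$. We say that $U$ has \emph{pure degree $d$} if $Q_d=1$. In this case
\begin{equation}\label{bounded}
\|dU(A)\|\le d\,\|A\|,\qquad A\in\operatorname{Lie}K.
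\end{equation}

\subsection{The standard form}
Let $J$ and $\cP$ be the conjugation and the natural cone of $L^2(M)$. We use the following facts, see \cite{Ar,Ha} and \cite[\S2.5.4]{BR}.
\begin{itemize}
\item[(S1)] The cone $\cP$ is self-dual and spans $L^2(M)$. Each normal state is the vector state of a unique vector of $\cP$. Two vectors of $\cP$ are orthogonal if and only if their supports in $M$ are orthogonal.
\item[(S2)] The canonical implementation of an automorphism preserves $\cP$ and commutes with $J$. For an inner automorphism $\Ad u$ it is $uJuJ$.
\item[(S3)] For a projection $e\in M$, the standard form of $eMe$ is $eJeJ\,L^2(M)$, with cone $eJeJ\,\cP$.
\item[(S4)] A separating vector $\xi\in\cP$ is cyclic. If $\Delta$ is its modular operator, then $\iota(x)=\Delta^{1/4}x\xi$ is an order isomorphism of the self-adjoint part of $M$ onto $\bigcup_{C>0}\{\eta:-C\xi\le\eta\le C\xi\}$, and $\iota(M)$ is dense.
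\end{itemize}
An operator $S$ on $L^2(M)$ is called \emph{completely positive} if $S\otimes1$ preserves the natural cone of $M\otimes\operatorname{Mat}_k(\C)$ for every $k$. Such operators form a weakly closed cone. This cone contains every $U_g$, because $U_g\otimes1$ is the canonical implementation of $\theta_g\otimes\mathrm{id}$.

\subsection{Proof of Theorem \ref{structure}}
We need two lemmas.

\begin{lem}\label{lowest}
Let $\theta$ be a tame action on $M\ne0$. Let $d$ be the least integer with $Q_d\ne0$ on $L^2(M)$, and put $\cL=Q_dL^2(M)$. Then there exist an invariant projection $e\neq0$, an invariant von Neumann subalgebra $N\subset eMe$ with unit $e$, and a faithful normal conditional expectation $E:eMe\to N$ commuting with $\theta$, such that $N$ preserves $\cL$ and acts on it faithfully and unitally.
\end{lem}

\begin{lem}\label{inner}
Let $U$ be a tame representation of pure degree $d$ on a space $\cL$, normalizing a von Neumann algebra $N$ on $\cL$. Then there is a tame representation $v$ of $K$ on $\cL$ such that $v_g\in N$ and
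\[
U_gyU_g^*=v_gyv_g^*,\qquad g\in K,\ y\in N.
\]
\end{lem}

Their proofs are given after that of the theorem.

\begin{proof}[Proof of Theorem \ref{structure}]
By (S3), the action on an invariant corner of $M$ is again tame. By Zorn's lemma it therefore suffices to find one invariant projection $f\ne0$ satisfying \eqref{corner}.

Take $e,N,E$ from Lemma \ref{lowest} and $v$ from Lemma \ref{inner}, so that $\theta_g=\Ad v_g$ on $N$. Since $v$ is a direct sum of irreducible tame representations, the algebra $v(K)''\subset N$ has a minimal central projection $f$. Moreover $B=f\,v(K)''$ is isomorphic to $B(\cH_\tau)$ for an irreducible tame $\tau$, with $fv_g$ corresponding to $\tau(g)$. Thus $f$ is invariant and $\theta$ acts on $B$ by $\Ad\tau$.

As $B$ is a type I subfactor of $fMf$ with the same unit, we have $fMf=M_0\vn B$, where $M_0=B'\cap fMf$. The algebra $M_0$ is invariant, which gives \eqref{corner}.

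The expectation $E$ is $B$-bilinear, so it maps $M_0$ into $B'\cap fNf$. On the latter algebra $\theta_g=\Ad(fv_g)$ is the identity. If $\psi$ is a faithful normal state of $fNf$, then for $x\in M_0$
\[
\psi(E\theta_g(x))=\psi(\theta_gE(x))=\psi(E(x)).
\]
Hence $\psi\circ E$ is an invariant faithful normal state of $M_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lowest}]
Write $Q=Q_d$. By \eqref{degree} and the minimality of $d$,
\begin{equation}\label{PF}
Q=\lim_{r\to0^+}r^{-d}\,U(r\cdot1).
\end{equation}
Since $U(r\cdot 1)$ is a weak limit of operators $U_g$, the projection $Q$ is completely positive and commutes with $J$.

Let $e$ be the smallest projection of $M$ acting as the identity on $\cL$. It is invariant because $\cL$ is. As $J\cL=\cL$, we have $\cL\subset eJeJ\,L^2(M)$. Replacing $M$ by $eMe$ thus changes neither $d$ nor $\cL$, and we may assume that $e=1$.

The cone $Q\cP=\cP\cap\cL$ spans $\cL$. Let $(\eta_j)$ be dense in its unit ball and put $\xi=\sum_j2^{-j}\eta_j$. A vector of $\cP$ orthogonal to $\xi$ is orthogonal to each $\eta_j$. By (S1) its support is orthogonal to the supports of all the $\eta_j$, whose supremum is $e=1$, so the vector is zero. It follows that $\xi$ is separating. Let $\psi=\langle\,\cdot\,\xi,\xi\rangle$.

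The rest is a known argument on completely positive projections, cf.\ \cite{Mi}. Since $Q\xi=\xi$, fact (S4) allows us to define $E=\iota^{-1}Q\iota:M\to M$. This map is unital and idempotent. It is completely positive, by (S4) applied to $M\otimes\operatorname{Mat}_k(\C)$. From $\psi(x)=\langle\iota(x),\xi\rangle$ we get $\psi\circ E=\psi$, so $E$ is faithful and normal. If $E(x)=x$, then $E(x^*x)-x^*x$ is positive by the Schwarz inequality and is annihilated by $\psi$, so it vanishes. Therefore $N=E(M)$ is a von Neumann subalgebra, and $E$ is a $\psi$-preserving conditional expectation onto it.

By Takesaki's theorem \cite{Ta}, the modular group of $\psi$ preserves $N$. Hence $\iota(N)$ and $N\xi$ have the same closure. But $\iota(N)=Q\iota(M)$ is dense in $\cL$. So $\cL=\overline{N\xi}$, and consequently
\[
QxQ=E(x)Q,\qquad x\in M.
\]
The map $y\mapsto yQ$ is injective on $M$, because $\xi\in\cL$. Conjugating the last identity by $U_g$, which commutes with $Q$, we obtain $E\theta_g=\theta_gE$. In particular $N$ is invariant.
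\end{proof}

\begin{proof}[Proof of Lemma \ref{inner}]
For $n\ge3$ let $\fs(n)$ be the semisimple Lie algebra $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$, and let $\fs=\bigcup_n\fs(n)$. Let $S$ be the union of the corresponding simply connected groups. Put $\fs_n=\fs\cap\operatorname{Lie}K_n$, and let $S_n\subset S$ be the subgroup generated by $\exp\fs_n$.

\emph{The First Step: a representation of $S$ in $N$.} By \eqref{bounded}, for $A\in\fs$ the map $\delta_A=\ad dU(A)$ is a $*$-derivation of $N$ of norm at most $2d\|A\|$. The Kadison--Sakai theorem \cite[Theorem 4.1.6]{Sak} says that each derivation $\delta$ of a von Neumann algebra is implemented by an element of the algebra of norm at most $\|\delta\|$. So there is a skew-adjoint $y_A\in N$ with
\[
\delta_A=\ad y_A,\qquad\|y_A\|\le2d\|A\|.
\]
The pairs $(A,y)$, with $y\in N$ skew-adjoint and $\ad y=\delta_A$, form a central extension of $\fs$. By Whitehead's lemmas it splits over each $\fs(n)$ in exactly one way. We obtain a Lie algebra homomorphism $A\mapsto x_A$ from $\fs$ to the skew-adjoint elements of $N$, with $x_A-y_A$ central. It integrates to a representation $v$ of $S$ in $N$ which implements the given automorphisms. Note that $x_{[A,B]}=\delta_A(y_B)$, whence
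\begin{equation}\label{commutator}
\|x_{[A,B]}\|\le4d^2\|A\|\,\|B\|.
\end{equation}
The same formula shows that $U_kx_CU_k^*=x_{kCk^{-1}}$ for $C=[A,B]$ and $k\in K$.

\emph{The Second Step: if $\eta\in\cL$ is fixed by $U(K_n)$, then it is fixed by $v(S_n)$.} Let $A,B\in\fs_n$. Choose $k_1,k_2,\ldots\in K_n$ such that the pairs $(A_j,B_j)=(k_jAk_j^{-1},k_jBk_j^{-1})$ are supported on pairwise disjoint sets of coordinates. For any signs $\varepsilon_j$ we have
\[
\sum_{j=1}^m\varepsilon_j[A_j,B_j]=\Big[\sum_{j=1}^m\varepsilon_jA_j,\ \sum_{j=1}^mB_j\Big],
\]
and the two sums on the right have norms $\|A\|$ and $\|B\|$. Since $U_{k_j}\eta=\eta$, all the vectors $x_{[A_j,B_j]}\eta$ have the same norm as $x_{[A,B]}\eta$. Averaging over the signs and using \eqref{commutator}, we get
\[
m\,\|x_{[A,B]}\eta\|^2=2^{-m}\sum_{\varepsilon}\Big\|\sum_{j=1}^m\varepsilon_jx_{[A_j,B_j]}\eta\Big\|^2\le\big(4d^2\|A\|\,\|B\|\,\|\eta\|\big)^2 .
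\]
As $m$ is arbitrary, $x_{[A,B]}\eta=0$. The claim follows because commutators span $\fs_n$.

\emph{The Third Step: from $S$ to $K$.} For $Sp(\infty)$ we have $S=K$, and $v$ is tame by the second step.

For $SO(\infty)$, the kernel of the covering $S\to K$ lies in every $S_n$. It acts trivially on a dense set, so $v$ descends to a tame representation of $K$.

For $U(\infty)$, let $g\in U(m)$, and let $t_j$ be the diagonal matrix with $\det g^{-1}$ in position $j$ and $1$ elsewhere. Then $gt_j\in S=SU(\infty)$. If $\eta$ is fixed by $v(S_n)$, the vector $v_{gt_j}\eta$ does not depend on $j>\max(m,n)$. Hence the strong limits $v_g=\lim_jv_{gt_j}\in N$ exist and extend $v$ to a tame representation of $U(\infty)$. This representation implements the given automorphisms, because $U_{t_j}\to1$ strongly.
\end{proof}

\section{Infinite invariant measures}

\begin{proof}[Proof of Theorem \ref{measures}]
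(1) Apply Theorem \ref{structure} to $M=L^\infty(Y,m)$. Since $M$ is commutative, each $\cH_\tau$ is one-dimensional. So $Y$ is, up to null sets, a countable disjoint union of invariant sets, on each of which $m$ is equivalent to an invariant probability measure. A convex combination of these measures with positive weights is the required one.

(2) A cylinder defined by the $n\times n$ corner is fixed by $K_n$. By the assumption on $m$, the indicators of cylinders of finite mass span a dense subspace of $L^2(H,m)$. Thus the action is tame. By (1), $m=F\cdot m_0$ with $m_0$ an invariant probability measure, and the density $F$ is finite and invariant up to null sets.

The restrictions of $m$ to the sets $\{k\le F<k+1\}$, $k\ge0$, are finite invariant measures. Let $\mathbb M_k$ be their decomposition measures. These are mutually singular, since a common minorant of two of them would give a common minorant of the corresponding restrictions. So $\mathbb M=\sum_k\mathbb M_k$ is $\sigma$-finite, and it decomposes $m$.

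(3) Let $C$ be a cylinder with $0<m(C)<\infty$. Let $\Gamma\subset U(\infty)$ be a countable subgroup which meets each $U(n)$ in a dense subset. The representation of $U(n)$ on $L^2(H,m)$ is continuous, so $\bigcup_{g\in\Gamma}gC$ is invariant under $U(\infty)$ up to null sets. By ergodicity this union is conull, and the proof of (2) applies. By ergodicity again, $F$ is constant.
\end{proof}

\section{Stable representations and infinite characters}

\subsection{Factorization of stable representations}

\begin{proof}[Proof of Theorem \ref{factorization}]
Let $\pi$ be stable, $M=\pi(K)''$ and $\theta=\Ad\pi$. Then $U_g=\pi(g)J\pi(g)J$. Consider the closure of the set of vectors of $L^2(M)$ fixed by some $U(K_n)$. It is non-zero, by stability and (S1)--(S2). It is invariant under $\pi(K)$ and $J\pi(K)J$, since $K(n)$ commutes with $K_n$. As $M$ is a factor, this subspace is all of $L^2(M)$. So $\theta$ is tame.

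An invariant projection of $M$ is central. Theorem \ref{structure} therefore gives
\[
M=M_0\vn B(\cH_\tau),\qquad\Ad\pi=\theta^0\otimes\Ad\tau,
\]
and $M_0$ is a factor. The unitary $\pi(g)(1\otimes\tau(g))^*$ commutes with $1\otimes B(\cH_\tau)$, so it has the form $\pi_0(g)\otimes1$. Thus $\pi=\pi_0\otimes\tau$, where $\pi_0$ is a representation generating $M_0$, and $\theta^0=\Ad\pi_0$.

The invariant normal state $\psi$ of $M_0$ satisfies $\psi(\pi_0(g)x)=\psi(x\pi_0(g))$ for all $g$ and $x$. Hence it is a trace, $M_0$ is finite, and $M$ is semifinite.
\end{proof}

\subsection{Weak limits of rotations}
From now on $K=U(\infty)$. The general idea of extracting operators from a representation as weak limits of group elements goes back to Olshanski \cite{Ol2}, see also Okounkov \cite{Ok}.

Suppose that $\chi_\omega$ is written as a finite or infinite product of characters, by grouping the factors in \eqref{voic} and in its minus analogue. Then $\pi_\omega$ is quasi-equivalent to the tensor product of the corresponding representations, formed with respect to the traces. Indeed, the product trace is faithful and normal, and it restricts to $\chi_\omega$ on the group. In particular
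\begin{equation}\label{three}
\pi_\omega\approx\pi_0\otimes\pi_+\otimes\pi_-,
\end{equation}
where $\pi_\pm$ has character $e^{\gamma^\pm\Tr(g^{\pm1}-1)}$ and $\pi_0$ carries all the parameters $\alpha^\pm,\beta^\pm$.

For $w\in\C$ put $c_w=\diag(w,1,1,\dots)$. For $|w|\le1$ and $j\ge2$, let $r_j(w)\in U(\infty)$ act in the plane of $e_1,e_j$ by the matrix
\[
\begin{pmatrix}w&\sqrt{1-|w|^2}\\-\sqrt{1-|w|^2}&\bar w\end{pmatrix}
\]
and fix the other basis vectors.

Let $\pi$ be a finite factor representation with character $\chi$. For fixed $h$, the number $\chi(hr_j(w))$ does not depend on $j$ when $j$ is large. The functionals $\tr(\pi(h)\,\cdot\,)$ span a dense subspace of the predual. So $\pi(r_j(w))$ converges weakly to a contraction $O_\pi(w)$, which is weakly continuous in $w$ and is determined by
\begin{equation}\label{O-def}
\tr\big(\pi(h)O_\pi(w)\big)=\chi(hr_j(w)),\qquad h\in U(n),\ j>n.
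\end{equation}

Define self-adjoint operators $L^\pm$ by $\pi_+(c_u)=u^{L^+}$ and $\pi_-(c_u)=\bar u^{L^-}$ for $|u|=1$. Under the trace they have Poisson laws with means $\gamma^\pm$, so their spectra lie in $\Z_{\ge0}$. We use the convention $0^0=1$.

\begin{lem}\label{limits}
We have
\[
O_{\pi_+}(w)=e^{\gamma^+(\bar w-1)}\,w^{L^+},\qquad O_{\pi_-}(w)=e^{\gamma^-(w-1)}\,\bar w^{L^-}.
\]
The operator $O_{\pi_0}(0)$ is self-adjoint and injective.
\end{lem}

\begin{proof}
The identity $\tr(\pi_+(h)w^{L^+})=e^{\gamma^+\Tr(hc_w-1)}$ holds for $|w|=1$, and hence for $|w|\le1$ by analyticity. Also $\Tr(hr_j(w)-1)=\Tr(hc_w-1)+\bar w-1$. Now \eqref{O-def} gives the first formula, and the second follows by complex conjugation.

Next consider one factor of \eqref{voic}, namely $\chi(g)=\det(1+t(g-1))^{\epsilon}$ with $(t,\epsilon)=(\beta_i^+,1)$ or $(-\alpha_i^+,-1)$. Let $\pi$ be its representation. If $t=1$, then $O_\pi(0)=1$. Otherwise, taking the Schur complement of the $(j,j)$ entry, we find
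\[
\det\big(1+t(hr_j(0)-1)\big)=(1-t)\det\big(1+t(hc_z-1)\big),\qquad z=\frac t{1-t}.
\]
Write $\pi(c_u)=u^L$. The identity $\tr(\pi(h)u^L)=\det(1+t(hc_u-1))^\epsilon$ extends from $|u|=1$ to $u=z$. Indeed, for $\epsilon=1$ the spectrum of $L$ lies in $\{0,1\}$, and both sides are affine in $u$. For $\epsilon=-1$ we have $L\ge0$ and $|z|<1$, and both sides are holomorphic in the unit disc and continuous up to its boundary. Therefore
\[
O_\pi(0)=(1-t)^\epsilon z^L,
\]
which is an injective self-adjoint contraction when $t\ne0$. The factors with $t=0$ are trivial, and the minus factors are complex conjugates of plus factors.

Enumerate all these factors as $\chi_a$, with representations $\pi^a$. In the tensor product the operators $O_a=O_{\pi^a}(0)$ are independent random variables with values in $[-1,1]\setminus\{0\}$. Since the parameters are summable,
\[
\sum_a\tr(1-O_a)=\sum_a\big(1-\chi_a(r_2(0))\big)<\infty .
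\]
So $\prod_aO_a$ converges almost surely to a non-zero limit. The partial products of $\bigotimes_a\pi^a(r_j(0))$ converge in $L^2(\tr)$ uniformly in $j$, because $\chi_a(r_j(0))$ does not depend on $j$. Hence this limit is $O_{\pi_0}(0)$.
\end{proof}

\subsection{Classification of stable representations}
We show that a positive $\gamma^\pm$ absorbs the corresponding tensor factor, and that otherwise this factor can be recovered from the representation.

\begin{prop}\label{absorb}
If $\gamma^+>0$, then $\pi_\omega\otimes\tau_{\mu\nu}\approx\pi_\omega\otimes\tau_{\varnothing\nu}$. If $\gamma^->0$, then $\pi_\omega\otimes\tau_{\mu\nu}\approx\pi_\omega\otimes\tau_{\mu\varnothing}$.
\end{prop}

\begin{proof}
By symmetry and \eqref{three}, it suffices to prove that $\pi_+\otimes S_\mu(\ell^2)\approx\pi_+$ when $\gamma^+>0$. Realize $\pi_+$ in standard form, with trace vector $\xi_0$ and character $\chi$. Differentiating the identity $\tr(\pi_+(g)u^{L^+})=\chi(g)e^{\gamma^+(u-1)g_{11}}$ at $u=1$, we get
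\[
\tr\big(\pi_+(g)L^+\big)=\gamma^+\chi(g)\,g_{11}.
\]
So the vector $\xi_0\otimes e_1$ of $\pi_+\otimes\ell^2$ has the same matrix coefficient as the vector $(L^+/\gamma^+)^{1/2}\xi_0$ of $\pi_+$.

The vector $\xi_0\otimes e_1$ generates the whole space under the group together with its commutant. Thus $\pi_+\otimes\ell^2$ is quasi-equivalent to a non-zero subrepresentation of the factor representation $\pi_+$, and hence to $\pi_+$. By induction the same holds for $\pi_+\otimes(\ell^2)^{\otimes|\mu|}$, and therefore for each of its non-zero subrepresentations.
\end{proof}

\begin{prop}\label{recover}
For a triple satisfying \eqref{reduced}, the representation $\pi_\omega\otimes\tau_{\mu\nu}$ generates $M_\omega\vn B(\cH_{\tau_{\mu\nu}})$. Distinct triples satisfying \eqref{reduced} give disjoint representations.
\end{prop}

\begin{proof}
Put $\tau=\tau_{\mu\nu}$, $\pi=\pi_0\otimes\pi_+\otimes\pi_-\otimes\tau$ and $M=\pi(K)''$. Let $a$ and $b$ be the operators on $\cH_\tau$ that count the occurrences of $e_1$ among the tensor factors $\ell^2$ and $\overline{\ell^2}$, respectively. Since $r_j(w)\to c_w$ weakly, $\tau(r_j(w))$ converges weakly to $w^a\bar w^b$. Set $n^+=L^++a$ and $n^-=L^-+b$. By Lemma \ref{limits}, the weak limit of $\pi(r_j(w))$ is a non-zero scalar multiple of
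\[
O(w)=O_{\pi_0}(w)\otimes w^{n^+}\bar w^{n^-},
\]
and the scalar depends only on $w$ and $\gamma^\pm$. In particular $O(w)\in M$.

Let $R_{kl}$ be the projection onto the subspace $\{n^+=k,\ n^-=l\}$, and put $R_m=\sum_{k+l\ge m}1\otimes R_{kl}$. We have $R_0=1\in M$. Suppose that $R_m\in M$. As $r\to0^+$,
\[
r^{-m}O(re^{i\phi})R_m\longrightarrow\sum_{k+l=m}e^{i(k-l)\phi}\,O_{\pi_0}(0)\otimes R_{kl}\quad\text{weakly}.
\]
Taking Fourier coefficients in $\phi$, we see that $O_{\pi_0}(0)\otimes R_{kl}\in M$ for $k+l=m$. By Lemma \ref{limits}, the support of this operator is $1\otimes R_{kl}$. So these projections lie in $M$, and so does $R_{m+1}$. By induction, $n^+$ and $n^-$ are affiliated with $M$.

Denote by $\sigma(g)$ the action of $g$ on the tensor factor $S_\mu(\ell^2)$ alone. If $\gamma^+=0$, then $n^+=a$, and $\sigma(c_u)=u^{n^+}\in M$ for $|u|=1$. Conjugating by $\pi(g)$ gives $\sigma(gc_ug^{-1})\in M$. The elements $gc_ug^{-1}$ generate $U(\infty)$, so $\sigma(K)\subset M$. If $\gamma^+>0$, the same inclusion is trivial because $\mu=\varnothing$. The factor $S_\nu(\overline{\ell^2})$ is treated in the same way. Hence $M$ contains $1\otimes\tau(K)$, and then also $(\pi_0\otimes\pi_+\otimes\pi_-)(K)\otimes1$. This proves the first assertion.

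Let $\pi'$ correspond to a second triple $(\omega',\mu',\nu')$ satisfying \eqref{reduced}. Suppose that an isomorphism $\Theta$ of the generated factors carries $\pi$ to $\pi'$. For $g\in U(\infty)$, the operators $\pi(1_j\oplus g)$ converge weakly to the scalar $\chi_\omega(g)$ as $j\to\infty$. Hence $\omega=\omega'$.

Each operation used above commutes with $\Theta$, so $\Theta$ carries $n^\pm$ to the corresponding operators for $\pi'$. If $\gamma^+=0$, it therefore carries $\sigma$ to $\sigma'$. Then the irreducible representations $S_\mu(\ell^2)$ and $S_{\mu'}(\ell^2)$ are quasi-equivalent, and $\mu=\mu'$. If $\gamma^+>0$, both diagrams are empty. Likewise $\nu=\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
By Proposition \ref{recover}, the triples \eqref{reduced} give pairwise disjoint factor representations, which generate the stated factors. They are stable: take the product of $\tr$ with the vector state of a $K_n$-fixed unit vector of $\tau_{\mu\nu}$. They exhaust the stable representations by Theorem \ref{factorization} and Proposition \ref{absorb}.
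\end{proof}

\subsection{Conclusion}\label{conclusion}

\begin{proof}[Proof of Theorem \ref{characters}]
Traceable representations are stable, and \eqref{finite-side} implies \eqref{reduced}. By Theorem \ref{stable}, it remains to decide for which triples \eqref{reduced} the trace $\tr\otimes\Tr$ of $M_\omega\vn B(\cH_{\tau_{\mu\nu}})$ satisfies \eqref{traceable}.

Write $\ell^2=\C^n\oplus\ell'$. As a representation of $U(n)$,
\[
\tau_{\mu\nu}=\bigoplus_{\mu'\subset\mu,\ \nu'\subset\nu}S_{\mu'}(\C^n)\otimes S_{\nu'}(\overline{\C^n})\otimes\big[S_{\mu/\mu'}(\ell')\otimes S_{\nu/\nu'}(\overline{\ell'})\big].
\]
The multiplicity space in brackets has dimension $1$ if $(\mu',\nu')=(\mu,\nu)$, and is infinite-dimensional otherwise. So the trace of the image of $p_\lambda$ is given by \eqref{char-formula} for every triple \eqref{reduced}.

Multiplication by a power of the determinant affects neither \eqref{traceable} nor \eqref{finite-side}. We may thus assume that all $\beta_i^\pm<1$.

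Say that a signature \emph{occurs} in a positive definite class function on $U(n)$ if its coefficient is positive. The signatures occurring in a product are the constituents of the tensor products of those occurring in the factors. In \eqref{voic}, a non-zero $\alpha_i^+$ contributes all symmetric powers of $\C^n$, a non-zero $\beta_i^+$ all exterior powers, and a non-zero $\gamma^+$ all tensor powers. The trivial representation occurs in every subproduct, since the parameters are summable. In particular only Young diagrams occur in $\chi_\omega^+$.

\emph{Necessity.} Suppose that $\mu\ne\varnothing$ and that $\omega$ is not plus-finite. By the Pieri rules, every Young diagram with at most $n$ rows occurs in $\chi^+_\omega$. So each signature occurring in $\chi_\omega^+s_\mu$ already occurs in $\chi_\omega^+$. Consequently $c^\omega_{\mu\nu}(\lambda)>0$ implies $c^\omega_{\varnothing\nu}(\lambda)>0$, and \eqref{char-formula} takes only the values $0$ and $\infty$. The condition on $\nu$ is symmetric.

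\emph{Sufficiency.} Assume \eqref{finite-side}. If $\mu=\varnothing$, put $\Lambda^+=\varnothing$. Otherwise let $p$ and $q$ be the numbers of non-zero $\alpha_i^+$ and $\beta_i^+$, let $l$ be the number of rows of $\mu$, and consider the Young diagrams
\[
\kappa=\big((q+\mu_1)^p,\ q^l\big),\qquad\Lambda^+=\big((q+\mu_1)^p,\ q+\mu_1,\dots,q+\mu_l\big).
\]
Here exponents denote repeated rows. Define $\Lambda^-$ in the same way from $\nu$ and the minus parameters. Take $n$ larger than the total number of rows of $\Lambda^+$ and $\Lambda^-$, and put
\[
\Lambda=(\Lambda_1^+,\Lambda_2^+,\dots,0,\dots,0,\dots,-\Lambda_2^-,-\Lambda_1^-)\in\Z^n.
\]
The diagram $\kappa$ is built from $q$ vertical strips followed by $p$ horizontal strips, so it occurs in $\chi_\omega^+$. The skew diagram $\Lambda^+/\kappa$ is a translate of $\mu$, so $\Lambda^+$ occurs in $\chi_\omega^+s_\mu$. The same holds on the minus side. Since $V_\Lambda$ is the highest constituent of $V_{\Lambda^+}\otimes\overline{V_{\Lambda^-}}$, we get $c^\omega_{\mu\nu}(\Lambda)>0$.

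Now let $\mu'\subsetneq\mu$ and $\nu'\subset\nu$. For a signature $\lambda$ set
\[
D(\lambda)=\sum_{i>p}\max(\lambda_i-q,\,0).
\]
By the Pieri rules, $D$ vanishes on the diagrams occurring in $\chi^+_\omega$. Tensoring with $\C^n$ raises $D$ by at most one, and tensoring with $\overline{\C^n}$ does not raise it. Thus $c^\omega_{\mu'\nu'}(\lambda)>0$ implies $D(\lambda)\le|\mu'|$. But $D(\Lambda)=|\mu|$, so $c^\omega_{\mu'\nu'}(\Lambda)=0$. The case $\nu'\subsetneq\nu$ is symmetric. Therefore $\varphi(\Lambda)=c^\omega_{\mu\nu}(\Lambda)$ is finite and non-zero.
\end{proof}

\begin{com}
(1) The simplest character of type $\mathrm{II}_\infty$ has a single non-zero parameter $\beta_1^+=\beta\in(0,1)$, with $\mu=(1)$ and $\nu=\varnothing$. On signatures of length $n$ it is given by
\[
\varphi(1^k,0^{n-k})=\infty,\qquad\varphi(2,1^k,0^{n-k-1})=\beta^{k+1}(1-\beta)^{n-k-1},
\]
and it vanishes elsewhere. So Theorem \ref{measures}(3) has no literal analogue on the Gelfand--Tsetlin graph, and Theorem \ref{characters} lists all the exceptions.

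(2) Let $\mathfrak A$ be the $C^*$-algebra generated by the images under $\pi$ of the group algebras of all $U(n)$. Condition \eqref{traceable} holds as soon as the trace is finite on one non-zero positive element of $\mathfrak A$. Indeed, the closure of the trace class elements of $\mathfrak A$ is then a non-zero ideal. Since $\mathfrak A$ is an inductive limit, this ideal contains a non-zero element of $\pi(U(n))''$ for some $n$. Multiplying by matrix units, we find a non-zero $\pi(p_\lambda)$ in the ideal. Finally, a projection at distance less than $1$ from a trace class element has finite trace.

(3) Let $T$ be an irreducible representation of $U(\infty)\times U(\infty)$ which is admissible in the sense of Olshanski \cite[\S2]{Ol3}, so that it has a non-zero vector fixed by a diagonal subgroup $K_n$. Its restriction to either copy of $U(\infty)$ is a factor representation, and the corresponding vector state shows that this restriction is stable. Both restrictions therefore belong to the list of Theorem \ref{stable}. We do not classify the representations $T$ themselves.

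(4) For $SO(\infty)$ and $Sp(\infty)$ we have proved the factorization of Theorem \ref{factorization}. We have not determined the coincidences among the products, nor which of them are traceable.
\end{com}

\end{document}
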